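# Sharp Bounds on the Difference Between RankRC and RankSVM and the Optimal Choice of Kernel Functions for Rare Class Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel RankSVM becomes affordable on large unbalanced datasets when its hypothesis is restricted to a subset of the kernel functions. RankRC takes this subset to be the rare class. Tayal, Coleman and Li proved that such a restriction moves the optimal hypothesis by at most $(2\kappa/\lambda)\sqrt{p_++p_-}$, where $p_\pm$ are the omitted fractions of the two classes, $\kappa$ bounds the kernel and $\lambda$ is the penalty parameter. We replace this bound by $(\kappa/\lambda)(p_++p_-)$, which is attained. It is the deterministic case of a theorem for subsets drawn with arbitrary independent inclusion probabilities. Under a mild condition on these probabilities, the theorem determines the worst-case difference within an absolute constant for every $\lambda$. For RankRC itself, where the earlier bound does not decrease with the sample size, we obtain a vanishing bound with a sharp constant in terms of the $\chi^2$ divergence between the classes. We also characterize the distributions on which RankRC approaches RankSVM for every bounded kernel. Finally, we find the minimax error of any rule that selects $n$ kernel functions, including its leading constant. It is achieved by dividing the budget equally between the classes until the rare class is exhausted.

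*Keywords:* rare class, ranking loss, RankSVM, stability, Nyström approximation, sampling design, minimax bound

## 1. Introduction

In fraud detection, medical screening and similar tasks, the examples of interest form a small part of the data. Such tasks are often treated as ranking problems, with the area under the ROC curve (AUC) as the measure of success. RankSVM (Herbrich et al., 2000) minimizes a convex surrogate for $1-\mathrm{AUC}$. With a nonlinear kernel it uses one kernel function for each of the $m$ training points, which is too expensive for large datasets. RankRC (Tayal et al., 2015) retains the whole loss but uses only the $m_+$ kernel functions of the rare class.

Tayal et al. (2018, Theorem 3 and Corollary 4) measure the effect of this restriction. Let $f^*$ be the RankSVM hypothesis and $f_{\mathcal R}$ the optimal hypothesis built from the points indexed by $\mathcal R$. If $k(\mathbf x,\mathbf x)\le\kappa$, they show that

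$$|f_{\mathcal R}(\mathbf x)-f^*(\mathbf x)|\le\frac{2\kappa}{\lambda}\sqrt{p_++p_-}\,,\tag{1}$$

where $p_+$ and $p_-$ are the fractions of the two classes outside $\mathcal R$. For a given size of $\mathcal R$, the right side is smallest when rare class points are chosen first. However, (1) has no accompanying lower bound, so it does not tell us whether that choice minimizes the actual error. Moreover, for RankRC it equals $2\kappa/\lambda$ however much data is available.

Related work usually passes through the spectrum of the kernel matrix. Cortes et al. (2010) bound the change of an SVM hypothesis by the spectral norm of a kernel perturbation. Bae and Shin (2025) use the same norm to compare exact and approximate ranking losses. Lacotte and Pilanci (2022) control the recovery error of subspace methods, including for nonsmooth losses, by a restricted singular value of the residual data matrix. Jin et al. (2013), Yang et al. (2012) and Della Vecchia et al. (2024) give risk bounds for Nyström methods with randomly sampled points. The order $n^{-1/2}$ for approximation from $n$ random points goes back to Maurey (Pisier, 1981), and Cotter et al. (2013) prove sparsity bounds of optimal order for SVMs. To our knowledge, this literature does not give the sharp form of (1), the sharp dependence on general inclusion probabilities, or the minimax constant for selecting points.

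Our aim is to determine these quantities under the assumptions of (1). The contributions are as follows.

- For arbitrary independent inclusion probabilities $\boldsymbol\pi$, we bound the root mean square difference by $\min\{\kappa B(\boldsymbol\pi)/\lambda,\sqrt{4\kappa/(3\lambda)}\}$, with $B$ explicit. Under a mild condition on $\boldsymbol\pi$, this is within a factor of 6 of the worst case for every $\lambda$ (Theorem 5).

- For a fixed subset, $B=p_++p_-$. This removes both the square root and the factor 2 from (1). Neither constant in the resulting bound can be reduced (Corollary 6).

- For RankRC trained on independent examples, we prove a bound of order $\sqrt{(1+\chi^2)/m_+}$ with a sharp constant. RankRC approaches RankSVM for all bounded kernels exactly when the majority distribution is absolutely continuous with respect to the rare class distribution (Theorem 7).

- We determine the minimax error over all rules for choosing $n$ points, including rules that inspect the kernel matrix and the exact solution. Balanced random sampling attains the leading constant. At the budget used by RankRC, its error bound is of order $m_+^{-1/2}$, while the worst-case error of choosing the rare class first does not decrease (Theorem 9).

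Section 2 sets up the problem. Section 3 proves the main theorem and applies it to fixed subsets and to RankRC. Section 4 treats landmark selection and the Nyström method. Section 5 extends the upper bounds to several ordinal levels, and Section 6 concludes.

## 2. Ranking Loss, Subset Representations, and Sampling Designs

### 2.1. RankSVM with a subset of kernel functions

The training data are $(\mathbf x_i,y_i)\in\mathcal X\times\{+1,-1\}$, $i=1,\dots,m$, with $m_+\ge1$ positive and $m_-\ge1$ negative labels. The kernel has a feature map $\phi$ into a Hilbert space, and $\|\phi(\mathbf x)\|^2=k(\mathbf x,\mathbf x)\le\kappa$. Write $s_+=\max(s,0)$ for a real number $s$, and set

$$\psi_i=y_i\phi(\mathbf x_i),\qquad c_i=1/m_{y_i}.$$

With the hinge loss $\ell_h(z)=(1-z)_+$ and $\lambda>0$, the RankSVM objective is

$$F(\mathbf w)=L(\mathbf w)+\frac\lambda2\|\mathbf w\|^2,\qquad L(\mathbf w)=\frac1{m_+m_-}\sum_{\{i:y_i=+1\}}\sum_{\{j:y_j=-1\}}\ell_h(\langle\mathbf w,\psi_i+\psi_j\rangle).\tag{2}$$

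Let $\mathbf w^*$ minimize $F$, and let $\mathbf w_{\mathcal R}$ minimize $F$ over $\mathcal S_{\mathcal R}=\mathrm{span}\{\psi_i:i\in\mathcal R\}$. Both lie in the finite-dimensional span of the training features. RankRC is the case $\mathcal R=\mathcal R_+=\{i:y_i=+1\}$. The quantity bounded in (1) is

$$D(\mathcal R)=\sup_{\mathbf x\in\mathcal X}|\langle\mathbf w^*-\mathbf w_{\mathcal R},\phi(\mathbf x)\rangle|\le\sqrt\kappa\,\|\mathbf w^*-\mathbf w_{\mathcal R}\|.\tag{3}$$

In worst-case statements the labels, $\kappa$ and $\lambda$ are fixed. An *instance* is a choice of $\mathcal X$, the kernel and the training inputs. Any Euclidean vectors $\psi_i$ of norm at most $\sqrt\kappa$ define an instance: use the linear kernel on the ball of radius $\sqrt\kappa$ and put $\mathbf x_i=y_i\psi_i$. For these instances (3) is an equality.

We call $\langle\mathbf w,\psi_i+\psi_j\rangle$ the margin of the pair $(i,j)$. The elements of $-\partial L(\mathbf w)$ are the vectors $(m_+m_-)^{-1}\sum_{i,j}\alpha_{ij}(\psi_i+\psi_j)$ with $\alpha_{ij}\in[0,1]$, where $\alpha_{ij}=1$ for margins below 1 and $\alpha_{ij}=0$ for margins above 1. Collecting the coefficient of each $\psi_i$ gives

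$$-\partial L(\mathbf w)\subseteq\Big\{\sum_ia_i\psi_i:\ 0\le a_i\le c_i\Big\}.\tag{4}$$

Taking all $\alpha_{ij}=1$ gives a second fact. With $\mu=\sum_ic_i\psi_i$,

$$\text{if every margin of }\mu/\lambda\text{ is at most }1,\text{ then }\mathbf w^*=\mu/\lambda.\tag{5}$$

### 2.2. Sampling designs

A *design* is a vector $\boldsymbol\pi\in[0,1]^m$. It generates $\mathcal R=\{i:\xi_i=1\}$, where the $\xi_i$ are independent Bernoulli variables with means $\pi_i$. Fixed subsets are the designs with $\boldsymbol\pi\in\{0,1\}^m$. The worst-case error of a design is

$$W(\boldsymbol\pi)=\sup_{\text{instances}}\big(\mathbb E\,D(\mathcal R)^2\big)^{1/2}.$$

Let $\mathcal I=\{i:0<\pi_i<1\}$, and put $o_i=(1-\pi_i)/\pi_i$ for $i\in\mathcal I$. Define

$$B(\boldsymbol\pi;\mathbf c)=\sum_{\{i:\pi_i=0\}}c_i+\min_{0\le b_i\le c_i}\Big\{\sum_{i\in\mathcal I}(c_i-b_i)+\Big(\sum_{i\in\mathcal I}o_ib_i^2\Big)^{1/2}\Big\}.\tag{6}$$

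This makes sense for any nonnegative weights. We write $B(\boldsymbol\pi)$, or $B$, when $c_i=1/m_{y_i}$. The square root is the standard deviation of the estimator of Horvitz and Thompson (1952) for the total of the $b_i$, and the remaining weight is charged in full. Thus $B$ is a weighted $(\ell_1,\ell_2)$ K-functional of the kind used by Montgomery-Smith (1990).

A design is *regular* if, in each class, the expected number of omitted points is either zero or at least one. Every fixed subset is regular. A design is *stratified* if $\pi_i=n_{y_i}/m_{y_i}$ for real numbers $1\le n_\pm\le m_\pm$. In that case we put

$$V=V_++V_-,\qquad V_\pm=\frac1{n_\pm}-\frac1{m_\pm}.\tag{7}$$

The lower bounds use the dual form of (6). Let $\|\mathbf t\|_\pi^2=\sum_{i\in\mathcal I}t_i^2/o_i$. Call $\mathbf t\in[0,1]^m$ *admissible* if $\|\mathbf t\|_\pi\le1$ and $t_i=0$ whenever $\pi_i=1$.

**Lemma 1.** *$B(\boldsymbol\pi)$ is the maximum of $\mathbf c^T\mathbf t$ over admissible $\mathbf t$. Let $\tau\in[0,1]$ be the least value of $\min\{\|\mathbf t\|_\infty,\|\mathbf t\|_\pi\}$ over the maximizers. Then:*

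*(a) for a fixed subset, $B=p_++p_-$ and $\tau=0$;*

*(b) for a stratified design, $B=\sqrt V$ and $\tau\le\sqrt V$;*

*(c) for a regular design, $c_i\le B$ for all $i\in\mathcal I$.*

PROOF. For admissible $\mathbf t$ and feasible $\mathbf b$, the Cauchy–Schwarz inequality gives $\sum_{\mathcal I}b_it_i\le(\sum_{\mathcal I}o_ib_i^2)^{1/2}$. Hence $\mathbf c^T\mathbf t\le B$.

To obtain equality, set $t_i=1$ where $\pi_i=0$. If $\sum_{\mathcal I}1/o_i\le1$, take $t_i=1$ and $b_i=0$ on $\mathcal I$. Otherwise, by continuity, there is $s>0$ for which $t_i=\min(1,c_io_i/s)$, $i\in\mathcal I$, satisfies $\|\mathbf t\|_\pi=1$. Put $b_i=st_i/o_i\le c_i$. Then $\sum_{\mathcal I}b_it_i=s=(\sum_{\mathcal I}o_ib_i^2)^{1/2}$, and $b_i<c_i$ only if $t_i=1$. In both cases $\mathbf c^T\mathbf t$ equals the expression in (6) at $\mathbf b$.

Part (a) holds because $\mathcal I$ is empty. For (b), note that $c_io_i=V_{y_i}$ on $\mathcal I$, so $\mathbf b=\mathbf c$ gives $B\le\sqrt V$. If $V>0$, take $t_i=V_{y_i}/\sqrt V\le\sqrt{V_{y_i}}\le\min(1,\sqrt V)$. Then $\|\mathbf t\|_\pi=1$ and $\mathbf c^T\mathbf t=\sqrt V$.

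For (c), let $r\ge1$ be the expected number of omitted points in the class of $i$. Put $t_j=(1-\pi_j)/\sqrt r$ in that class and $t_j=0$ elsewhere. Then $\|\mathbf t\|_\pi^2=r^{-1}\sum_{\{j:y_j=y_i\}}\pi_j(1-\pi_j)\le1$ and $\mathbf c^T\mathbf t=c_i\sqrt r\ge c_i$. □

## 3. Sharp Comparison of RankRC with RankSVM

### 3.1. Upper and lower bounds for a general design

The proof of (1) follows the stability arguments of Bousquet and Elisseeff (2002) and Cortes et al. (2010). It bounds the squared distance between the solutions by the size of the omitted part times the size of the solutions. Using the orthogonality of the projection, we make the omitted part appear in both factors. The use of subgradients and residual projections is related to the dual analysis of Lacotte and Pilanci (2022).

For nonnegative weights $\mathbf c$ and vectors $\mathbf v=(v_1,\dots,v_m)$, define

$$\Gamma(\mathcal R;\mathbf c,\mathbf v)=\max\Big\{\sum_ic_i\langle\mathbf u,v_i\rangle_+:\ \|\mathbf u\|\le1,\ \langle\mathbf u,v_i\rangle=0\text{ for all }i\in\mathcal R\Big\}.$$

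If $Q$ projects onto the orthogonal complement of $\mathrm{span}\{v_i:i\in\mathcal R\}$, then exchanging two maxima gives

$$\Gamma(\mathcal R;\mathbf c,\mathbf v)=\max_{0\le a_i\le c_i}\Big\|Q\sum_ia_iv_i\Big\|.\tag{8}$$

We write $\Gamma(\mathcal R)$ when $c_i=1/m_{y_i}$ and $v_i=\psi_i$.

**Lemma 2.** *For every instance and every $\mathcal R$,*

$$\|\mathbf w^*-\mathbf w_{\mathcal R}\|\le\min\Big\{\frac{\Gamma(\mathcal R)}\lambda,\ \sqrt{\frac4{3\lambda}}\Big\}.$$

PROOF. Let $\Delta=\mathbf w^*-\mathbf w_{\mathcal R}$. By optimality there are $g\in-\partial L(\mathbf w^*)$ and $\bar g\in-\partial L(\mathbf w_{\mathcal R})$ with $\lambda\mathbf w^*=g$ and $\lambda\mathbf w_{\mathcal R}=\bar g-Q\bar g$. Monotonicity of $\partial L$ gives $\langle g-\bar g,\Delta\rangle\le0$. Since $Q\Delta=Qg/\lambda$,

$$\lambda\|\Delta\|^2=\langle g-\bar g,\Delta\rangle+\langle Q\bar g,\Delta\rangle\le\frac1\lambda\langle Q\bar g,Qg\rangle.\tag{9}$$

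By (4) and (8), both $Qg$ and $Q\bar g$ have norm at most $\Gamma(\mathcal R)$. This proves the first bound.

For the second, apply strong convexity on $\mathcal S_{\mathcal R}$, then on the whole space, and finally use $L\ge0$:

$$1=F(0)\ge F(\mathbf w_{\mathcal R})+\frac\lambda2\|\mathbf w_{\mathcal R}\|^2\ge\frac\lambda2\big(\|\mathbf w^*\|^2+\|\Delta\|^2+\|\mathbf w_{\mathcal R}\|^2\big)\ge\frac{3\lambda}4\|\Delta\|^2.\qquad\square$$

The subgradient $\bar g$ depends on $\mathcal R$, so a variance calculation for one fixed vector does not bound (9). The next lemma shows that the whole maximum in (8) obeys the same variance bound. Its proof adapts the coordinatewise proof of the contraction principle (Ledoux and Talagrand, 1991) to asymmetric multipliers. This avoids the factor 2 lost in symmetrization.

**Lemma 3.** *Let $\boldsymbol\pi$ be a design and let $\|v_i\|\le\sqrt\kappa$. For $i\in\mathcal I$ let $\eta_i=1-\xi_i/\pi_i$ and $b_i\ge0$, and define*

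$$Z(\mathbf b)=\max_{\|\mathbf u\|\le1}\sum_{i\in\mathcal I}b_i\eta_i\langle\mathbf u,v_i\rangle_+.$$

*Then $\mathbb E\,Z(\mathbf b)^2\le\kappa\sum_{\mathcal I}o_ib_i^2$. Consequently, for all nonnegative weights $\mathbf c$,*

$$\big(\mathbb E\,\Gamma(\mathcal R;\mathbf c,\mathbf v)^2\big)^{1/2}\le\sqrt\kappa\,B(\boldsymbol\pi;\mathbf c).\tag{10}$$

PROOF. We may restrict $\mathbf u$ to the compact unit ball of the span of the $v_i$. Let $G,H$ be continuous functions on this ball. Let $\eta$ have mean zero and take the values $1$ and $-o<0$. With $\Phi(s)=(s_+)^2$, we claim that

$$\mathbb E\,\Phi\big(\max(G+\eta H_+)\big)\le\mathbb E\,\Phi\big(\max(G+\eta H)\big).\tag{11}$$

Let $\mathbf u_1$ maximize $G+H_+$. If $H(\mathbf u_1)\ge0$, then $\max(G+H_+)\le\max(G+H)$. Also $G-oH_+\le G-oH$ everywhere. So the comparison holds for each value of $\eta$.

If $H(\mathbf u_1)<0$, then $\max(G+H_+)=G(\mathbf u_1)\le\max G$, and also $\max(G-oH_+)\le\max G$. The left side of (11) is therefore at most $\Phi(\max G)$. The function $s\mapsto\Phi(\max(G+sH))$ is convex, so by Jensen's inequality the right side is at least $\Phi(\max G)$. This proves (11).

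Each $\eta_i$ takes the values $1$ and $-o_i$, and has mean zero and variance $o_i$. Apply (11) to one index at a time, conditionally on the other multipliers, with $H(\mathbf u)=b_i\langle\mathbf u,v_i\rangle$. This removes all the positive parts. Since $Z(\mathbf b)\ge0$,

$$\mathbb E\,Z(\mathbf b)^2\le\mathbb E\Big\|\sum_{i\in\mathcal I}b_i\eta_iv_i\Big\|^2\le\kappa\sum_{i\in\mathcal I}o_ib_i^2.$$

Now let $0\le b_i\le c_i$, and let $\mathbf u$ be feasible in the definition of $\Gamma$. Then $\xi_i\langle\mathbf u,v_i\rangle_+=0$ for all $i$. Indices with $\pi_i=1$ contribute nothing, and $\langle\mathbf u,v_i\rangle_+=\eta_i\langle\mathbf u,v_i\rangle_+$ on $\mathcal I$. Hence

$$\Gamma(\mathcal R;\mathbf c,\mathbf v)\le\sqrt\kappa\Big(\sum_{\{i:\pi_i=0\}}c_i+\sum_{i\in\mathcal I}(c_i-b_i)\Big)+Z(\mathbf b).\tag{12}$$

Taking $L_2$ norms and minimizing over $\mathbf b$ gives (10). □

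For lower bounds we give each feature vector a shared component and a private component. The idea parallels the superpopulation bound of Godambe and Joshi (1965) in survey sampling. For small $\lambda$ we also center the features within each class, which keeps the margins below 1. Define

$$\Lambda=\begin{cases}0,&\lambda\ge4\kappa,\\2\sqrt{\kappa/\lambda},&\lambda<4\kappa.\end{cases}$$

**Lemma 4.** *Let $\mathbf t\in\mathbb R^m$ be nonnegative and nonzero, and let $\omega_0,\omega_1,\omega_2>0$ sum to 1. There is one instance such that, for every $\mathcal R$ and every nonnegative $\mathbf h\in\mathbb R^m$ vanishing on $\mathcal R$,*

$$\frac\kappa\lambda\,\mathbf c^T\mathbf h\le D(\mathcal R)\left(\frac{\|\mathbf t\|_\infty^2}{\omega_0}+\frac{\|\mathbf h-\mathbf t\|_2^2}{\omega_1}+\frac{\Lambda^2(\mathbf c^T\mathbf h)^2}{\omega_2}\right)^{1/2}.\tag{13}$$

PROOF. We construct Euclidean vectors $\psi_i$ for which $\mathbf w^*=\mu/\lambda$. For each $\mathbf h$ we then find $\mathbf u$ such that $\langle\mathbf u,\psi_i\rangle=h_i$ for all $i$ and $\kappa\|\mathbf u\|^2$ is at most the expression in parentheses. This suffices, because $\mathbf u\perp\mathcal S_{\mathcal R}$ implies

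$$\mathbf c^T\mathbf h/\lambda=\langle\mathbf u,\mathbf w^*-\mathbf w_{\mathcal R}\rangle\le\|\mathbf u\|\,D(\mathcal R)/\sqrt\kappa.$$

Let $\mathbf e_i$ be the coordinate vectors of $\mathbb R^m$. If $\lambda\ge4\kappa$, take

$$\psi_i=\sqrt\kappa\Big(\frac{\sqrt{\omega_0}\,t_i}{\|\mathbf t\|_\infty},\ \sqrt{\omega_1}\,\mathbf e_i\Big),\qquad\mathbf u=\frac1{\sqrt\kappa}\Big(\frac{\|\mathbf t\|_\infty}{\sqrt{\omega_0}},\ \frac{\mathbf h-\mathbf t}{\sqrt{\omega_1}}\Big).$$

Then $\|\psi_i\|^2\le\kappa$ and $\langle\mathbf u,\psi_i\rangle=h_i$. Since $\|\mu\|\le2\sqrt\kappa$, every margin of $\mu/\lambda$ is at most $4\kappa/\lambda\le1$, and (5) applies.

If $\lambda<4\kappa$, then $\Lambda>1$. Let $J$ be the orthogonal projection of $\mathbb R^m$ that subtracts from each coordinate the mean over its class. Let $\bar h_\pm$ be the class means of $\mathbf h$, and let $\mathbf d_\pm$ be the coordinate vectors of $\mathbb R^2$. Take

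$$\psi_i=\sqrt\kappa\Big(\frac{\sqrt{\omega_0}\,(J\mathbf t)_i}{\|\mathbf t\|_\infty},\ \sqrt{\omega_1}\,J\mathbf e_i,\ \frac{\sqrt{\omega_2}}\Lambda\mathbf d_{y_i}\Big),\qquad
\mathbf u=\frac1{\sqrt\kappa}\Big(\frac{\|\mathbf t\|_\infty}{\sqrt{\omega_0}},\ \frac{\mathbf h-\mathbf t}{\sqrt{\omega_1}},\ \frac{\Lambda(\bar h_+\mathbf d_++\bar h_-\mathbf d_-)}{\sqrt{\omega_2}}\Big).$$

Nonnegativity of $\mathbf t$ gives $|(J\mathbf t)_i|\le\|\mathbf t\|_\infty$, so $\|\psi_i\|^2\le\kappa$. Since $J\mathbf c=0$, we have $\mu=\sqrt{\kappa\omega_2}\,\Lambda^{-1}(0,0,\mathbf d_++\mathbf d_-)$. Every margin of $\mu/\lambda$ equals $2\kappa\omega_2/(\lambda\Lambda^2)=\omega_2/2$, so (5) applies again. Finally,

$$\langle\mathbf u,\psi_i\rangle=(J\mathbf t)_i+(J(\mathbf h-\mathbf t))_i+\bar h_{y_i}=h_i,$$

and the norm bound follows from $\bar h_+^2+\bar h_-^2\le(\bar h_++\bar h_-)^2=(\mathbf c^T\mathbf h)^2$. □

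We optimize the weights in (13) with the identity

$$\inf_{\boldsymbol\omega}\sum_{l=0}^2\frac{a_l^2}{\omega_l}=(a_0+a_1+a_2)^2\qquad(a_l\ge0).\tag{14}$$

We can now prove the main result.

**Theorem 5.** *For all class sizes, all $\kappa,\lambda>0$ and every design,*

$$W(\boldsymbol\pi)\le\min\Big\{\frac\kappa\lambda B(\boldsymbol\pi),\ \sqrt{\frac{4\kappa}{3\lambda}}\Big\}.\tag{15}$$

*If the design is regular, then also*

$$W(\boldsymbol\pi)\ge\frac\kappa\lambda\cdot\frac{B(\boldsymbol\pi)}{1+\tau+\sqrt2\,\Lambda B(\boldsymbol\pi)}\ge\frac15\min\Big\{\frac\kappa\lambda B(\boldsymbol\pi),\ \sqrt{\frac\kappa\lambda}\Big\}.\tag{16}$$

PROOF. Inequality (15) follows from (3), Lemma 2 and (10).

For (16), assume $B>0$, and let $\mathbf t$ be a maximizer in Lemma 1 that attains $\tau$. Put $h_i=t_i(1-\xi_i)/(1-\pi_i)$ if $\pi_i<1$, and $h_i=0$ otherwise. Then $\mathbf h$ is nonnegative and vanishes on $\mathcal R$. Moreover,

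$$\mathbb E\,\mathbf c^T\mathbf h=B,\qquad\mathbb E\|\mathbf h-\mathbf t\|_2^2=\|\mathbf t\|_\pi^2,\qquad\mathbb E(\mathbf c^T\mathbf h)^2=B^2+\sum_{i\in\mathcal I}\frac{c_i^2t_i^2}{o_i}\le2B^2,$$

where the last step uses Lemma 1(c). Take expectations in (13), apply Cauchy–Schwarz, and then use (14):

$$\frac\kappa\lambda B\le W(\boldsymbol\pi)\big(\|\mathbf t\|_\infty+\|\mathbf t\|_\pi+\sqrt2\,\Lambda B\big).$$

Admissibility gives $\|\mathbf t\|_\infty+\|\mathbf t\|_\pi\le1+\tau$, which proves the first inequality. The second follows from $1+\tau+\sqrt2\Lambda B\le2+3B\sqrt{\kappa/\lambda}$. □

The two sides of Theorem 5 differ by a factor of at most $5\sqrt{4/3}<6$. For fixed subsets their ratio tends to 1 as $B\sqrt{\kappa/\lambda}\to0$. For regular stratified designs the same is true if also $B\to0$. So the leading constant is sharp even when $\lambda$ is much smaller than $\kappa$.

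For a regular design, the upper bound also holds with high probability:

$$\mathbb P\Big(D(\mathcal R)>(1+s)\frac\kappa\lambda B\ \text{ for some }\lambda>0\Big)\le\exp\Big(-\frac{s^2}{2+2s/3}\Big),\qquad s>0.\tag{17}$$

To prove this, assume $B>0$ and take an optimal $\mathbf b$ in (12), an inequality that does not involve $\lambda$. Changing $\xi_i$ from 0 to 1 decreases $Z(\mathbf b)$ by an amount in $[0,\sqrt\kappa\,b_i/\pi_i]$. The Doob martingale of $Z(\mathbf b)$ therefore has increments $d_i\eta_i$, with predictable $d_i\in[0,\sqrt\kappa\,b_i]$. These increments are at most $\sqrt\kappa B$ by Lemma 1(c), and their conditional variances sum to at most $\kappa B^2$. For a martingale with increments at most $a$ and total conditional variance at most $v$, Freedman's inequality bounds the probability of an upward deviation $x$ by $\exp(-x^2/(2v+2ax/3))$ (Freedman, 1975; Tropp, 2011, Theorem 1.1). Taking $x=s\sqrt\kappa B$ and bounding $\mathbb EZ(\mathbf b)$ by Lemma 3 gives (17).

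The deterministic case of Theorem 5 is the sharp form of (1).

**Corollary 6.** *Let $\mathcal R$ be any subset and let $p=p_++p_-$. Then*

$$|f_{\mathcal R}(\mathbf x)-f^*(\mathbf x)|\le\min\Big\{\frac{\kappa p}\lambda,\ \sqrt{\frac{4\kappa}{3\lambda}}\Big\},\qquad\forall\mathbf x\in\mathcal X.\tag{18}$$

*For every $\mathcal R$, the worst case equals $\kappa p/\lambda$ if $\lambda\ge2\kappa p$, and it is at least $(\kappa p/\lambda)/(1+3p\sqrt{\kappa/\lambda})$ for all $\lambda$. The constant $4/3$ cannot be reduced, even for RankRC.*

PROOF. Inequality (18) and the lower bound for all $\lambda$ follow from Theorem 5 and Lemma 1(a).

For equality, work in one dimension, with $\psi_i=0$ on $\mathcal R$ and $\psi_i=\sqrt\kappa$ elsewhere. Then $\mathbf w_{\mathcal R}=0$ and $\mu=\sqrt\kappa\,p$. If $\lambda\ge2\kappa p$, (5) gives $D(\mathcal R)=\kappa p/\lambda$.

For the last claim, let $12\lambda\le\kappa$ and $\epsilon=\sqrt{3\lambda}$. Take one positive input $(-\epsilon,0)$, one negative input $(-2\epsilon,0)$ and two negative inputs at $(0,-\sqrt\kappa)$. With $\mathbf z_1=(\epsilon,0)$ and $\mathbf z_2=(-\epsilon,\sqrt\kappa)$, the loss is $\frac13\ell_h(\langle\mathbf w,\mathbf z_1\rangle)+\frac23\ell_h(\langle\mathbf w,\mathbf z_2\rangle)$. The solutions are

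$$\mathbf w_{\mathcal R_+}=(-1/\epsilon,0),\qquad\mathbf w^*=(1/\epsilon,0)+2\mathbf z_2/\|\mathbf z_2\|^2.$$

Indeed, the first has margins $-1$ and $1$, and $\lambda\mathbf w_{\mathcal R_+}$ is the projection of $\frac13\mathbf z_1+\frac23\mathbf z_2$ onto the first axis. The second has margins $1-2\epsilon^2/\|\mathbf z_2\|^2$ and $1$, and $\lambda\mathbf w^*=\frac13\mathbf z_1+\frac23\alpha\mathbf z_2$ with $\alpha=3\lambda/\|\mathbf z_2\|^2\in[0,1]$. Therefore

$$D(\mathcal R_+)^2=\kappa\Big(\frac4{\epsilon^2}-\frac4{\|\mathbf z_2\|^2}\Big)=\frac{4\kappa}{3\lambda}\cdot\frac\kappa{\kappa+3\lambda}.$$

Letting $\lambda/\kappa\to0$ completes the proof. □

The first term of (18) is $\sqrt p/2$ times the bound (1). Since $p\le2$, the improvement is strict whenever any point is omitted.

### 3.2. RankRC on randomly drawn data

For RankRC, $p=1$. By Corollary 6, no bound that covers all datasets can decrease with the sample size. The situation changes when the examples are drawn at random. Given the inputs, the labels are independent, so the rare class is itself a sample from a design.

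Suppose that the examples are independent and identically distributed. Let $\rho=\mathbb P(y=+1)\in(0,1)$, and let $P_\pm$ be the class conditional distributions. Write $\bar m_+=\rho m$ and $\bar m_-=(1-\rho)m$. Define $\chi^2=\int(dP_-/dP_+)^2\,dP_+-1$ if $P_-\ll P_+$, and $\chi^2=\infty$ otherwise. Put

$$D_m=\sqrt\kappa\,\|\mathbf w^*-\mathbf w_{\mathcal R_+}\|,\qquad\varepsilon_m=\frac\kappa\lambda\Big(\frac{1+\chi^2}{\bar m_+}+\frac1{\bar m_-}\Big)^{1/2},$$

with $D_m=0$ if a class is empty. By (3), $D_m$ bounds the difference of the hypotheses at every input. Kernels in this subsection are measurable and do not depend on the sample.

**Theorem 7.** *Fix $\kappa,\lambda>0$ and the distribution of the examples.*

*(a) For every $m$ and every kernel bounded by $\kappa$,*

$$\mathbb E\Big[\Big(\frac{m_-}{\bar m_-}D_m\Big)^2\Big]\le\varepsilon_m^2.$$

*(b) If $\chi^2<\infty$ and the inputs have a nonatomic distribution on $\mathbb R^d$, there are kernels $k_m$ bounded by $\kappa$ such that $\liminf_{m\to\infty}D_m/\varepsilon_m\ge1$ almost surely.*

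*(c) $D_m\to0$ in probability for every kernel bounded by $\kappa$ if and only if $P_-\ll P_+$. The same holds for $D(\mathcal R_+)$.*

The factor $m_-/\bar m_-$ tends to 1 almost surely, so (b) shows that the constant in (a) is sharp.

PROOF. Let $q(\mathbf x)=\mathbb P(y=+1\mid\mathbf x)$ and $A=\mathbb E[(1-q)/q]$. With respect to the input distribution, $P_+$ and $P_-$ have densities $q/\rho$ and $(1-q)/(1-\rho)$. Hence $P_-\ll P_+$ exactly when $q>0$ almost surely. The identity $(1-q)/q=(1-q)^2/q+(1-q)$ gives

$$A=\frac{(1-\rho)^2}\rho(1+\chi^2)+(1-\rho),\qquad\text{so}\qquad\varepsilon_m=\frac\kappa\lambda\frac{\sqrt{mA}}{\bar m_-}.$$

(a) Given the inputs, $\mathcal R_+$ follows the design $\pi_i=q(\mathbf x_i)$. Put $v_i=-\phi(\mathbf x_i)$, which does not depend on the labels. Only negative examples contribute to $\Gamma(\mathcal R_+)$, so Lemma 2 yields

$$m_-D_m\le\frac{\sqrt\kappa}\lambda\,\Gamma(\mathcal R_+;\mathbf 1,\mathbf v).\tag{19}$$

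We may assume $A<\infty$. Apply (10) conditionally on the inputs, and take $b_i=1$ in (6). Averaging over the inputs gives $\mathbb E(m_-D_m)^2\le(\kappa/\lambda)^2mA$.

(b) Let $T=m^{1/8}$ and $\omega=m^{-1/2}$. Let $E_T=\{\mathbf x:(1-q(\mathbf x))/q(\mathbf x)\le T\}$. Set $t=(1-q)/q$ on $E_T$ and $t=0$ elsewhere. With an orthonormal family $\{\mathbf e_{\mathbf x}\}$, define $k_m$ by the feature map

$$\phi_m(\mathbf x)=\sqrt\kappa\big(\sqrt\omega\,t(\mathbf x)/T,\ \sqrt{1-\omega}\,\mathbf e_{\mathbf x}\big).$$

The inputs are almost surely distinct. Every margin of $\mu/\lambda$ is then at most $(\kappa/\lambda)(\omega+1/m_++1/m_-)$. By (5), almost surely $\mathbf w^*=\mu/\lambda$ for all large $m$.

Let $\xi_i$ be the indicator of $y_i=+1$. Put $h_i=(1-\xi_i)/q(\mathbf x_i)$ if $\mathbf x_i\in E_T$, and $h_i=0$ otherwise. The vector

$$\mathbf u=\frac1{\sqrt\kappa}\Big(\frac T{\sqrt\omega},\ \frac1{\sqrt{1-\omega}}\sum_i(h_i-t(\mathbf x_i))\,\mathbf e_{\mathbf x_i}\Big)$$

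satisfies $\langle\mathbf u,\phi_m(\mathbf x_i)\rangle=h_i$, and so is orthogonal to $\mathcal S_{\mathcal R_+}$. We have $(h_i-t(\mathbf x_i))^2\le(1-\xi_i/q(\mathbf x_i))^2$, and the right side has mean $A$. The strong law of large numbers gives

$$\kappa\|\mathbf u\|^2\le m^{3/4}+(1+o(1))mA.$$

Also $\sum_ih_i\ge(1-o(1))mA$. This follows by applying the strong law at each fixed integer truncation level and then using monotone convergence. Hence

$$D_m\ge\frac{\sqrt\kappa\,|\langle\mathbf u,\mu\rangle|}{\lambda\|\mathbf u\|}=\frac\kappa\lambda\cdot\frac{\sum_ih_i}{m_-\sqrt\kappa\,\|\mathbf u\|}\ge(1-o(1))\,\varepsilon_m.$$

(c) Suppose $q>0$ almost surely, and fix $\delta>0$. Use (19) and (10), with $b_i=1$ if $q(\mathbf x_i)>\delta$ and $b_i=0$ otherwise. This gives

$$\mathbb E[m_-D_m]\le\frac\kappa\lambda\Big(m\,\mathbb P(q\le\delta)+\sqrt{m/\delta}\Big).$$

Divide by $m$, let $m\to\infty$, and then let $\delta\to0$. Since $m_-/m\to1-\rho$, we get $D_m\to0$ in probability.

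Conversely, suppose $P_-(q=0)>0$. Take the scalar feature map equal to $\sqrt\kappa$ on $\{q=0\}$ and to 0 elsewhere. Almost surely $\mathbf w_{\mathcal R_+}=0$. If $s_m$ is the fraction of negative examples in $\{q=0\}$, then $L(w)=1-s_m+s_m\ell_h(-\sqrt\kappa\,w)$. Minimizing (2) gives $D(\mathcal R_+)=D_m=\min(1,\kappa s_m/\lambda)$, which has a positive limit. □

Thus the agreement of RankRC with RankSVM is governed by how well the rare class covers the majority class. Nyström points drawn from one of two distributions have also been studied for quadratic objectives (Della Vecchia et al., 2025a,b). Theorem 7 concerns the nonsmooth ranking loss and needs no spectral assumption.

## 4. Consequences for Nyström Approximation

Restricting the hypothesis to $\mathcal R$ is equivalent to replacing the kernel matrix $K$ by the Nyström approximation $K'=K_{\bullet\mathcal R}K_{\mathcal R\mathcal R}^\dagger K_{\bullet\mathcal R}^T$ (Tayal et al., 2018, Proposition 5). In this context the points of $\mathcal R$ are called landmarks.

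### 4.1. Optimal selection of landmarks

A design produces a subset of random size. We first show that fixing the sizes costs only a lower order term.

**Lemma 8.** *Let $1\le n_\pm\le m_\pm$ be integers, and let $V$ be given by (7). Form $\mathcal R$ by drawing $n_y$ points uniformly without replacement from each class $y$, independently for the two classes. Then*

$$\big(\mathbb E\,\Gamma(\mathcal R)^2\big)^{1/2}\le\sqrt\kappa\,\bigg(\sqrt V+2\Big(\sum_{\{y:n_y<m_y\}}n_y^{-2}\Big)^{1/2}\bigg).$$

PROOF. A class that is fully retained contributes nothing to the sum defining $\Gamma$. For each other class, choose a uniformly random order and let $\mathcal R$ contain the first $n_y$ points. Independently draw $N_y\sim\mathrm{Binomial}(m_y,n_y/m_y)$, and let $\xi_i$ indicate the first $N_y$ points. The $\xi_i$ are independent, with means $\pi_i=n_y/m_y$.

The variance of $N_y$ is $\sigma_y^2=n_y(m_y-n_y)/m_y\ge1/2$, and $\mathbb E(N_y-n_y)_+=\frac12\mathbb E|N_y-n_y|\le\sigma_y/2$. Given $\mathcal R$, an omitted point $i$ is uniformly placed among the last $m_y-n_y$ positions of its class. Therefore

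$$\mathbb E[\eta_i\mid\mathcal R]=1-\frac{\mathbb E(N_y-n_y)_+}{\pi_i(m_y-n_y)}\ge\gamma_y:=1-\frac1{2\sigma_y}>0.$$

Put $b_i=c_i/\gamma_{y_i}$. Evaluate the sum defining $Z(\mathbf b)$, with $v_i=\psi_i$, at a vector $\mathbf u$ that attains $\Gamma(\mathcal R)$ and depends only on $\mathcal R$. The terms with $i\in\mathcal R$ vanish, so $\Gamma(\mathcal R)\le\mathbb E[Z(\mathbf b)\mid\mathcal R]$. Jensen's inequality and Lemma 3 give

$$\mathbb E\,\Gamma(\mathcal R)^2\le\kappa\sum_{\{y:n_y<m_y\}}V_y/\gamma_y^2.$$

Now $\sqrt{V_y}=\sigma_y/n_y$, and $\sigma_y/\gamma_y\le\sigma_y+2$ because $\sigma_y\ge2/3$. The triangle inequality completes the proof. □

Assume $m_+\le m_-$, and let $2\le n<m$ be an integer budget. The best guarantee available to any selection rule is

$$M_n=\sup_{\text{instances}}\ \min_{|\mathcal R|\le n}D(\mathcal R).$$

Here the subset is chosen with complete knowledge of the instance. Define the balanced allocation by

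$$n_+=\min\{m_+,n/2\},\qquad n_-=n-n_+.$$

The corresponding value of (7) is

$$V_n=\begin{cases}\dfrac4n-\dfrac1{m_+}-\dfrac1{m_-},&n\le2m_+,\\[2mm]\dfrac1{n-m_+}-\dfrac1{m_-},&n>2m_+.\end{cases}$$

**Theorem 9.** *For all $\kappa,\lambda>0$,*

$$\frac\kappa\lambda\cdot\frac{\sqrt{V_n}}{1+\sqrt{8/n}+\Lambda\sqrt{V_n}}\ \le\ M_n\ \le\ \min\Big\{\frac\kappa\lambda\Big(\sqrt{V_n}+\frac9n\Big),\ \sqrt{\frac{4\kappa}{3\lambda}}\Big\}.\tag{20}$$

*The upper bound holds in root mean square for $\lfloor n_+\rfloor$ positive and $\lceil n_-\rceil$ negative points drawn uniformly without replacement. In particular,*

$$M_n=(1+o(1))\,\frac\kappa\lambda\sqrt{V_n}\qquad\text{whenever }\min(n,m-n)\to\infty\text{ and }\kappa V_n/\lambda\to0.$$

PROOF. For the upper bound, rounding occurs only when $n$ is odd and $3\le n<2m_+$. It then increases (7) by $4/(n(n^2-1))\le3/(2n^2)$. At least $n/2$ negative points are drawn. Unless the positive class is fully retained, at least $n/3$ positive points are drawn. Lemmas 2 and 8 now give the upper bound, since $\sqrt{3/2}+2\sqrt{13}<9$.

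For the lower bound, put $\nu=1/n_-$ and $\pi_i=n_{y_i}/m_{y_i}=\min(1,c_i/\nu)$. Let

$$t_i=\nu(1-\pi_i)=(\nu-c_i)_+.$$

Then $\sum_i\pi_i=n$ and $\nu^2\sum_i\pi_i(1-\pi_i)=V_n$. The positive number $\|\mathbf t\|_\infty=1/n_--1/m_-$ is at most both $V_n$ and $2/n$, so $\|\mathbf t\|_\infty^2\le2V_n/n$.

Take the instance of Lemma 4 for this $\mathbf t$. Given $\mathcal R$ with $|\mathcal R|\le n$, choose $\mathcal R'\supseteq\mathcal R$ of size exactly $n$. Let $h_i=0$ on $\mathcal R'$ and $h_i=\nu$ elsewhere. For $i\in\mathcal R'$ we have $2c_ih_i-(h_i-t_i)^2=-t_i^2$. For $i\notin\mathcal R'$,

$$2c_ih_i-(h_i-t_i)^2=2c_i\nu-\min(c_i,\nu)^2\ge\nu^2-t_i^2.$$

Summing over $i$ and writing $a=\mathbf c^T\mathbf h$, we obtain a bound that does not depend on which points were selected:

$$2a-\|\mathbf h-\mathbf t\|_2^2\ge(m-n)\nu^2-\|\mathbf t\|_2^2=\nu^2\sum_i\pi_i(1-\pi_i)=V_n.$$

Hence $a\ge V_n/2$ and $\|\mathbf h-\mathbf t\|_2^2\le2a-V_n\le a^2/V_n$. Dividing (13) by $a$ gives

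$$\frac\kappa\lambda\le D(\mathcal R)\Big(\frac8{nV_n\omega_0}+\frac1{V_n\omega_1}+\frac{\Lambda^2}{\omega_2}\Big)^{1/2}.$$

This holds on one instance for all $|\mathcal R|\le n$, so $D(\mathcal R)$ may be replaced by $M_n$. Applying (14) proves the lower bound.

Finally, $n_-\ge n/2$ and $m_--n_-\ge(m-n)/2$. Therefore

$$n^2V_n\ge\frac{n_-(m_--n_-)}{m_-}\ge\frac14\min(n,m-n),$$

and the asymptotic statement follows from (20). □

The last inequality also shows that $M_n$ has order $\min\{\kappa\sqrt{V_n}/\lambda,\sqrt{\kappa/\lambda}\}$ for all parameter values.

Minimizing (7) is the classical allocation problem of Neyman (1934). Singh (2026) likewise obtains equal allocation when estimating a class-weighted risk with equal class dispersions. Theorem 9 shows that this allocation is optimal to leading order for the solution of the nonsmooth problem (2), even against rules that see all the data.

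We can now assess the recommendation to choose the rare class first. It minimizes (18), and so is justified for a deterministic subset chosen from the labels alone. Once randomization or inspection of the inputs is allowed, it can be far from optimal. Place all positive features at 0 and all negative features at one point of norm $\sqrt\kappa$. Then every subset of the rare class has error $\min(1,\kappa/\lambda)$, whatever $m_+$ is. With the same budget $n=m_+$, balanced sampling has root mean square error at most $(\kappa/\lambda)(\sqrt{3/m_+}+9/m_+)$ on every instance. The balanced allocation includes the whole rare class only when $n\ge2m_+$.

Table 1 evaluates the bounds at the class sizes of the four datasets considered by Tayal et al. (2018).

| Class sizes from | $m_+$ | $m_-$ | Bound (1), rare class | Bound (18), rare class | Upper bound (20) | Lower bound (20) |
|---|---|---|---|---|---|---|
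| Page0 | 559 | 4913 | 2 | 1 | 0.088 | 0.064 |
| Satellite | 626 | 5809 | 2 | 1 | 0.083 | 0.061 |
| Coil | 586 | 9236 | 2 | 1 | 0.087 | 0.063 |
| Mammograph | 260 | 10923 | 2 | 1 | 0.142 | 0.091 |

Table 1: Values of the bounds for $n=m_+$, in units of $\kappa/\lambda$. The upper bounds hold for all $\lambda$, and the last column assumes $\lambda\ge4\kappa$. The entries are computed from the formulas and are not measured errors.

### 4.2. Spectral bounds and the standard SVM

When the Nyström error is known to be small, Lemma 2 can use that information. The matrix $K-K'$ is the Gram matrix of the vectors $Q\phi(\mathbf x_i)$, which vanish for $i\in\mathcal R$. Hence (8) gives $\Gamma(\mathcal R)^2\le\|K-K'\|_2\sum_{i\notin\mathcal R}c_i^2$, and so

$$D(\mathcal R)\le\frac{\sqrt\kappa}\lambda\Big(\frac{p_+}{m_+}+\frac{p_-}{m_-}\Big)^{1/2}\|K-K'\|_2^{1/2}.$$

This estimate is of the same type as Theorem 8 of Lacotte and Pilanci (2022). It complements Theorem 5 for kernel matrices whose spectrum decays quickly.

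For the standard SVM, Tayal et al. (2018, Theorem 6) obtain the bound $(\sqrt2\kappa/\lambda)\sqrt{1-|\mathcal R|/m}$. Our argument sharpens this as well.

**Proposition 10.** *Replace the loss in (2) by $\frac1m\sum_i\ell_h(\langle\mathbf w,\psi_i\rangle)$. Then*

$$D(\mathcal R)\le\frac\kappa\lambda\Big(1-\frac{|\mathcal R|}m\Big),$$

*and equality is attained on some instance whenever the right side is at most 1. For the design $\pi_i=n/m>0$, we have $\mathbb E\,D(\mathcal R)^2\le(\kappa/\lambda)^2(1/n-1/m)$.*

PROOF. Inclusion (4) holds with $c_i=1/m$, so (9) and (10) give both upper bounds. For equality, take $\psi_i=0$ on $\mathcal R$ and $\psi_i=\sqrt\kappa$ elsewhere. The margins $\langle\mu/\lambda,\psi_i\rangle$ are at most $(\kappa/\lambda)(1-|\mathcal R|/m)\le1$. Hence $\mathbf w^*=\mu/\lambda$, while $\mathbf w_{\mathcal R}=0$. □

## 5. Extension to Multi-Level Rare Class Ranking

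Suppose now that the labels are ordinal levels $0,1,2,\dots$, with $m_r$ examples at level $r$ and level 0 forming the majority. Let $N=\sum_{r<s}m_rm_s>0$. The multi-level loss is

$$L(\mathbf w)=\frac1N\sum_{\{i,j:y_i>y_j\}}\ell_h\big(\langle\mathbf w,\phi(\mathbf x_i)-\phi(\mathbf x_j)\rangle\big).$$

Multi-level RankRC (Tayal et al., 2018) retains all points outside level 0. A point can now appear on either side of a pair, so it has two weights:

$$c_i^+=\frac{|\{j:y_j<y_i\}|}N,\qquad c_i^-=\frac{|\{j:y_j>y_i\}|}N.$$

**Theorem 11.** *For the multi-level loss and every design,*

$$\big(\mathbb E\,D(\mathcal R)^2\big)^{1/2}\le\min\Big\{\frac\kappa\lambda\big(B(\boldsymbol\pi;\mathbf c^+)+B(\boldsymbol\pi;\mathbf c^-)\big),\ \sqrt{\frac{4\kappa}{3\lambda}}\Big\}.$$

*Moreover, Theorem 7(a) holds for multi-level RankRC, with level 0 as the negative class and the union of the other levels as the positive class.*

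PROOF. Put $v_i=\phi(\mathbf x_i)$. Every $g\in-\partial L(\mathbf w)$ has the form $\sum_i(a_i^+-a_i^-)v_i$ with $0\le a_i^\pm\le c_i^\pm$. By (8),

$$\|Qg\|\le\Gamma(\mathcal R;\mathbf c^+,\mathbf v)+\Gamma(\mathcal R;\mathbf c^-,-\mathbf v).$$

Insert this in (9) and apply (10) to each term. The second bound in Lemma 2 uses only convexity, $L\ge0$ and $L(0)=1$, so it remains valid.

For multi-level RankRC, all omitted points are at level 0. There $c_i^+=0$ and $c_i^-=(m-m_0)/N\le1/m_0$. Hence (19) holds with $m_-=m_0$, and the proof of Theorem 7(a) applies. □

## 6. Conclusion

The worst-case cost of restricting RankSVM to a subset of kernel functions is governed by one functional of the inclusion probabilities. For a fixed subset this cost is linear in the omitted class fractions, up to a ceiling of $\sqrt{4\kappa/(3\lambda)}$. For RankRC on random data it is controlled by the $\chi^2$ divergence between the classes. For a fixed budget it is minimized, to leading order, by balanced random sampling.

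Our lower bounds range over all bounded kernels and concern the distance between hypotheses. They are therefore compatible with the good AUC reported for RankRC with Gaussian kernels. Two questions remain. Outside the regimes identified above, Theorem 5 determines the worst case only within a factor of 6. We have also not proved a matching lower bound for more than two levels.
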